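# The Decidability Boundary of Planning with Paid Semi-Public Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic SPQ of Dolgorukov, Galimullin and Gladyshev, groups of agents pay for answers, and everyone who sees a payment learns that it was affordable. The logic evaluates a given sequence of queries. We study the problem of finding one. Given a finite catalogue of queries, a formula describing the initial situation and a goal, is there a sequence of queries that achieves the goal in some model of the description, or in all of them? Both versions have the same classification. With non-negative costs, the problem is decidable if at most two agents pay, and undecidable if three do. It is decidable for any number of agents if the goal mentions neither budgets nor further queries, or if only finitely many given price lists are possible. When queries may also bring income, the problem is Ackermann-complete for finitely many price lists and undecidable for unrestricted prices, in both cases already for one agent and purely epistemic goals. Finally, the existence of an adaptive protocol for a given finite model with income is Ackermann-complete.

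## 1 Introduction

In this paper we determine when an algorithm can tell whether agents with limited budgets have a plan for reaching an epistemic goal.

Our starting point is the logic SPQ of semi-public queries [10]. A group asks a reliable source whether a propositional formula is true, and its members split the cost. The answer is private, but the payment is seen by all, so states in which the group could not have paid are eliminated. The authors of [10] prove results about the evaluation of fixed sequences of queries, and name planning as an intended application. In planning the sequence is unknown and its length is unbounded. Even a repeated question matters, since every further payment may reveal something about budgets and prices.

We describe the initial situation by an SPQ formula, so it may have infinitely many models and leave budgets and prices unknown. A *strong* solution is a sequence of queries from a finite catalogue that achieves the goal in all these models. A *weak* solution achieves it in at least one. Finding a strong solution is plan synthesis, and excluding weak solutions for an undesirable goal is safety verification. Besides the standard models of [10] we consider models *with income*, where a cost may be negative, as for a commissioned study. The corresponding step from consumption to production has been central for resource bounded strategic logics [1, 2].

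Table 1 gives the classification. Its decidable cases allow common knowledge and any number of observing agents.

| Models | Price lists | Further conditions | Plan existence |
|---|---|---|---|
| standard | finitely many | none | decidable |
| standard | unrestricted | goal without budgets and queries | decidable |
| standard | unrestricted | at most two paying agents | decidable |
| standard | unrestricted | three paying agents | undecidable |
| with income | finitely many | none; hard for one agent | Ackermann-complete |
| with income | unrestricted | already for one agent | undecidable |

*Table 1: Weak and strong plan existence.*

On the technical side, we first remove knowledge from the problem. Whether a plan succeeds depends only on which queries it uses and on finitely many arithmetical tests about single states. These tests multiply unknown prices by unknown numbers of purchases. Three budgets suffice to extract integer multiplication from them, while for two budgets the non-negativity of prices forces one factor of every relevant product to be bounded. With income, each possible price list behaves like a counter of a Petri net, and an epistemic goal can require that one counter is exhausted while the others are not.

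Section 2 defines the logic and the planning problems. Section 3 reduces planning to arithmetic. Section 4 proves the classification and treats adaptive protocols. We compare our results with earlier work in Section 5 and discuss their limits in Section 6.

## 2 Planning with Semi-public Queries

### 2.1 Language

We use the language of [10]. Let $\mathbb{AG}$ be a finite non-empty set of agents, and let $\mathcal L_{PL}$ be the propositional language over a countably infinite set of letters. The *terms* are $b_i$, the budget of agent $i$, and $c_i(A)$, the cost of $A\in\mathcal L_{PL}$ for $i$. Groups are non-empty sets of agents. A *query* is a pair $q=(G,A)$ of a group and a formula of $\mathcal L_{PL}$.

**Definition 2.1 (Language).** Formulas are given by
$$\varphi ::= p\mid z_1t_1+\dots+z_kt_k\ge z\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[q]\varphi,$$
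where $p$ is a letter, the $t_j$ are terms, and $z,z_j\in\mathbb Z$. A formula is *budget-free* if it contains no term $b_i$ and no modality $[q]$.

The modality $[(G,A)]$ is written $[?^A_G]$ in [10]. We put $\hat K_i=\neg K_i\neg$ and $\langle q\rangle=\neg[q]\neg$. For $\sigma=q_1\dots q_k$ we write $\langle\sigma\rangle$ for $\langle q_1\rangle\dots\langle q_k\rangle$.

### 2.2 Semantics

Write $A\approx B$ if $A$ is propositionally equivalent to $B$ or to $\neg B$.

**Definition 2.2 (Model).** A *model with income* is a tuple $\mathcal M=(W,(\sim_i)_{i\in\mathbb{AG}},\mathsf{Cost},\mathsf{Bdg},V)$. Here $W$ is a non-empty set of states, each $\sim_i$ is an equivalence relation, $V$ is a valuation, $\mathsf{Bdg}_i(w)\in\mathbb Q_{\ge0}$ and $\mathsf{Cost}_i(w,A)\in\mathbb Q$. We require $\mathsf{Cost}_i(w,\top)=0$, and $\mathsf{Cost}_i(w,A)=\mathsf{Cost}_i(w,B)$ whenever $A\approx B$. The model is *standard* if all costs are non-negative.

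The standard models are those of [10]. The *share* of $q=(G,A)$ at $w$ is
$$s_w(q)=\min_{j\in G}\mathsf{Cost}_j(w,A)/|G|.$$
The query is *affordable* at $w$ if $\mathsf{Bdg}_i(w)\ge s_w(q)$ for all $i\in G$.

**Definition 2.3 (Update and truth).** The model $\mathcal M^q$ is obtained by restricting $\mathcal M$ to the states at which $q=(G,A)$ is affordable. In addition, for each $i\in G$ we subtract $s_w(q)$ from $\mathsf{Bdg}_i(w)$ and remove from $\sim_i$ the pairs that disagree on $A$.

We put $\mathcal M,w\models[q]\varphi$ iff $q$ is not affordable at $w$ or $\mathcal M^q,w\models\varphi$. Inequalities are evaluated with the costs and budgets of the current state. The operator $K_i$ quantifies over $\sim_i$, and $C_G$ over the transitive closure of $\bigcup_{i\in G}\sim_i$.

We write $\mathcal M^\sigma$ for the result of a sequence of updates, and say that its states *survive* $\sigma$.

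**Example 2.4 (Showing solvency).** A rival $r$ does not know whether a laboratory owns 0, 2 or 4 units. These three states are marked by $p_0,p_2,p_4$, and the last is actual. The laboratory can run an experiment $q$ for 3 units, and a commissioned survey $q'$ that earns 1 unit. It wants to show that it was not broke without revealing that it was rich, so its goal is $K_r\neg p_0\wedge\hat K_rp_2$. After $qq'$ only the $p_4$-state is left, and after $q'q'q'q$ all three states are left. The sequence $q'q$ achieves the goal.

### 2.3 Plans

**Definition 2.5 (Planning task).** A *task* consists of a finite set $Q$ of queries, a specification $\alpha$ and a goal $\varphi$, where $\alpha,\varphi$ are formulas. A *plan* is a sequence $\sigma\in Q^*$. Relative to a class of models, $\sigma$ is

- a *weak solution* if $\alpha\wedge\langle\sigma\rangle\varphi$ is satisfiable;
- a *strong solution* if $\alpha\to\langle\sigma\rangle\varphi$ is valid.

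*Weak (strong) plan existence* asks whether a task has a weak (strong) solution.

The *payers* are the agents that occur in the groups of $Q$. The *price list* of a state $w$ is the vector $s_w\in\mathbb Q^Q$. In the problem with *finitely many price lists*, the input also contains a finite set $T\subseteq\mathbb Q^Q$, and only models with $s_w\in T$ for all $w$ are considered. Otherwise prices are *unrestricted*.

## 3 A Reduction of Planning to Arithmetic

A *linear formula* is a Boolean combination of linear inequalities with rational coefficients. It has a rational solution iff it has a real one. By Fourier–Motzkin elimination, quantifiers over $\mathbb Q$ can be removed from linear formulas in elementary time. Over integer variables, a linear formula is a formula of Presburger arithmetic, which is decidable [11].

Fix a task and one of the classes of models above. Let $n_q(\sigma)$ be the number of occurrences of $q$ in $\sigma$, and call $\{q\mid n_q(\sigma)>0\}$ the *support* of $\sigma$. The *net expense* and *peak expense* of agent $i$ under a price list $s$ are
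$$e_i(\sigma,s)=\sum_{q=(G,A)\in Q,\ i\in G}n_q(\sigma)\,s(q),\qquad h_i(\sigma,s)=\max_{\rho\text{ a prefix of }\sigma}e_i(\rho,s).$$
Prefixes include the empty sequence and $\sigma$ itself. Vectors are compared componentwise.

**Lemma 3.1.** *A state $w$ survives $\sigma$ iff $\mathsf{Bdg}(w)\ge h(\sigma,s_w)$, and its budget vector is then $\mathsf{Bdg}(w)-e(\sigma,s_w)$. Two surviving states are $i$-related in $\mathcal M^\sigma$ iff they are $i$-related in $\mathcal M$ and agree on $A$ for every $(G,A)$ in the support of $\sigma$ with $i\in G$.*

*Proof.* By induction on the length of $\sigma$. Updates change neither costs nor the truth of propositional formulas, and a query is affordable exactly when all budgets are non-negative after the payment. ∎

In standard models $h=e$, so the effect of a plan depends only on its count vector $n(\sigma)\in\mathbb N^Q$. With income the order matters, as Example 2.4 shows.

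Let $\mathcal A$ be the finite set of propositional formulas that occur in a query or a cost term of $Q$, $\alpha$ or $\varphi$.

**Definition 3.2 (Profiles and tests).** A *profile* is a triple $(b,c,s)\in\mathbb Q_{\ge0}^{\mathbb{AG}}\times\mathbb Q^{\mathbb{AG}\times\mathcal A}\times\mathbb Q^Q$ such that

- $c_i(A)=0$ if $A\approx\top$, and $c_i(A)=c_i(B)$ if $A\approx B$;
- $s(G,A)=\min_{j\in G}c_j(A)/|G|$ for all $(G,A)\in Q$;
- $c\ge0$ if the models are standard, and $s\in T$ if $T$ is given.

A *test* is a condition on plans of one of the following forms, where $\theta$ is a linear formula:

- $\mathsf{Live}_\theta(\sigma)$: some profile satisfies $b\ge h(\sigma,s)$ and $\theta(b,c,s,e(\sigma,s))$;
- $\mathsf{Dead}_\theta(\sigma)$: some profile satisfies $b\not\ge h(\sigma,s)$ and $\theta(b,c,s)$.

The set of profiles is defined by a linear formula, and every state of a model has a profile. Conversely, any assignment of profiles to the states of an S5 Kripke model extends to a model in our class. A formula receives the cost of a similar member of $\mathcal A$ if there is one, and cost 0 otherwise.

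**Lemma 3.3 (Reduction Lemma).** *For each $S\subseteq Q$ one can compute, in elementary time, a Boolean combination of tests that a plan with support $S$ satisfies iff it is a weak solution. The same holds for strong solutions. If $\varphi$ is budget-free, the formulas $\theta$ in these tests do not mention $e$.*

*Proof.* We translate into propositional dynamic logic with converse (CPDL), whose satisfiability problem is decidable in exponential time [23]. Take an atomic program $a_i$ for each agent and put $R_i=(a_i\cup a_i^-)^*$. Then $R_i$ always denotes an equivalence relation, and it denotes $\sim_i$ if $a_i$ does.

Let $\sigma$ have support $S$. We use new letters, outside the language of the task, whose intended truth values are determined by $\sigma$ and the profile of a state:

1. a letter $\ell$ meaning $b\ge h(\sigma,s)$;
2. letters meaning $\theta(b,c,s)$;
3. letters meaning "$\ell$ and $\theta(b,c,s,e(\sigma,s))$".

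A *context* $\kappa$ is a sequence $\rho$ or $\sigma\rho$, where $\rho$ consists of queries occurring in $\alpha$ or $\varphi$. By Lemma 3.1, the budgets after $\kappa$ are obtained from $b$, or from $b-e$, by subtracting the shares of $\rho$. The minima in these shares can be removed by case distinctions. Hence survival of $\kappa$ is expressed by a new letter $L_\kappa$, with $L_\sigma=\ell$. At states surviving $\kappa$, the truth of an inequality $\iota$ in $\mathcal M^\kappa$ is likewise expressed by a new letter $\iota^\kappa$. We use a letter of the second kind when $\iota$ has no budget term.

Let $\delta$ range over the conjunctions that fix a truth value for every question asked in $\kappa$ by a group containing $i$. If there is no such question, let $\delta=\top$. Put
$$\pi_{\kappa,i}=\bigcup_\delta\ \delta?\,;R_i\,;(\delta\wedge L_\kappa)?.$$
Extend $\iota\mapsto\iota^\kappa$ to a translation that fixes ordinary letters, commutes with Boolean connectives, and satisfies
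$$(K_i\psi)^\kappa=[\pi_{\kappa,i}]\psi^\kappa,\qquad(C_G\psi)^\kappa=\Big[\big(\bigcup_{i\in G}\pi_{\kappa,i}\big)^*\Big]\psi^\kappa,\qquad([q]\psi)^\kappa=L_{\kappa q}\to\psi^{\kappa q}.$$
From a state surviving $\kappa$, the program $\pi_{\kappa,i}$ leads exactly to its $i$-successors in $\mathcal M^\kappa$. So induction on $\psi$ shows that, for $w$ surviving $\kappa$, we have $\mathcal M^\kappa,w\models\psi$ iff $\psi^\kappa$ holds at $w$ under the intended interpretation.

Write $\varepsilon$ for the empty context. Put $\chi=\alpha^\varepsilon\wedge\ell\wedge\varphi^\sigma$ in the weak case, and $\chi=\alpha^\varepsilon\wedge\neg(\ell\wedge\varphi^\sigma)$ in the strong case. These translate $\alpha\wedge\langle\sigma\rangle\varphi$ and $\alpha\wedge\neg\langle\sigma\rangle\varphi$. The formula $\chi$ depends on $\sigma$ only through $S$.

A *pattern* is a complete conjunction of literals over the new letters of $\chi$. Let $\Lambda(\sigma)$ be the set of patterns induced by some profile. We claim that the SPQ formula translated by $\chi$ is satisfiable iff the CPDL formula
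$$\chi\wedge\Big[\big(\bigcup_iR_i\big)^*\Big]\bigvee\Lambda(\sigma)\tag{1}$$
is satisfiable. From left to right, use the intended interpretation. From right to left, keep the states reachable from a state satisfying (1), define $\sim_i$ by $R_i$, and give each state a profile that induces its pattern. This yields a model in our class in which the new letters have their intended values.

For every set $\Lambda$ of patterns we can decide (1) with $\Lambda$ in place of $\Lambda(\sigma)$. Being a solution is therefore a computable Boolean combination of statements saying that a given pattern belongs to $\Lambda(\sigma)$. If the pattern makes $\ell$ true, this statement is a $\mathsf{Live}$ test. If it makes $\ell$ and all letters of the third kind false, it is a $\mathsf{Dead}$ test. Otherwise it is false. All steps take elementary time. For budget-free $\varphi$, no letter of the third kind occurs. ∎

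## 4 Complexity Profile of Planning

**Theorem 4.1 (Classification).** *The following holds for both weak and strong plan existence.*

1. *Over standard models the problem is decidable in each of these cases: (a) there are at most two payers; (b) the goal is budget-free; (c) there are finitely many price lists. Without these restrictions it is undecidable, already for three agents.*
2. *Over models with income the problem is Ackermann-complete with finitely many price lists, and undecidable with unrestricted prices. Both lower bounds hold for one agent and budget-free goals.*

The theorem is proved in Sections 4.1–4.3. In the upper bounds, $\mathbb{AG}$ may be part of the input. For undecidability we use Hilbert's tenth problem in the following form [15]: it is undecidable whether a finite system of equations of the shapes $x=1$, $x+y=z$ and $xy=z$ has a solution in $\mathbb N$.

### 4.1 Standard models

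Here we regard a test as a set of count vectors $n\in\mathbb N^Q$. Having support $S$ is a Presburger condition on $n$. By Lemma 3.3, decidability follows once we can compute a Presburger formula for each test.

**Proposition 4.2.** *Over standard models, plan existence with at most two payers is decidable.*

*Proof.* Agents who do not pay have expense 0. We can therefore write the expense vector as $E_ns\in\mathbb Q^2$, where each entry of the matrix $E_n$ is 0 or some $n_q$. Since $h=e$, eliminating $b$ and $c$ turns a test into
$$\exists s\ (s,E_ns)\in X,$$
where $X\subseteq\mathbb Q^Q_{\ge0}\times\mathbb Q^2$ is defined by a linear formula. Write $X$ as a finite union of non-empty sets $P$, each defined by linear equations and strict inequalities. It suffices to treat one such $P$. For fixed $n$ the condition is linear, so we may work over the reals.

The set $P$ is the relative interior of its closure. By the Minkowski–Weyl theorem we can compute finitely many rational generators $(s^j,e^j)$ of this closure, some of them points and the others rays. The relative interior consists of the combinations $\sum_j\mu_j(s^j,e^j)$ in which all $\mu_j$ are positive and the coefficients of the points sum to 1 [19, Theorems 6.6 and 19.1]. As the closure lies in $\{s\ge0\}$, every $s^j$ is non-negative.

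Put $v_j=e^j-E_ns^j$. The condition now says that
$$\sum_j\mu_jv_j=0\quad\text{for some }\mu\text{ with all }\mu_j>0.\tag{2}$$
The normalisation has been dropped because (2) is invariant under scaling. After multiplying by a positive integer independent of $n$, both coordinates of $v_j=(x_j,z_j)$ have the form $d-\sum_qa_qn_q$ with $d\in\mathbb Z$ and $a_q\in\mathbb N$. So all $x_j$ and $z_j$ are integers bounded *above* by a computable constant $B\ge1$.

Distinguish cases according to the sets $J_+,J_0,J_-$ of indices at which $x_j$ is positive, zero and negative. Each case is a linear condition on $n$. If exactly one of $J_+,J_-$ is empty, then (2) fails. Otherwise, let $u_j$ be the unit vectors. The positive solutions of $\sum_j\mu_jx_j=0$ are exactly the combinations, with all coefficients positive, of
$$u_j\quad(j\in J_0)\qquad\text{and}\qquad|x_k|u_j+x_ju_k\quad(j\in J_+,\ k\in J_-).$$
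Indeed, such combinations are positive solutions. Conversely, a positive solution $\mu$ is obtained with the coefficients $\mu_j$ and $\mu_j\mu_k/\sum_{l\in J_+}\mu_lx_l$, respectively. Hence (2) holds iff the numbers
$$z_j\quad(j\in J_0)\qquad\text{and}\qquad\Delta_{jk}=|x_k|z_j+x_jz_k\quad(j\in J_+,\ k\in J_-)$$
are all zero or include both a positive and a negative number.

It remains to express the sign of $\Delta_{jk}$. We have $1\le x_j\le B$, $z_k\le B$ and $|x_k|\ge1$. If $z_j<-B^2$, then $\Delta_{jk}\le z_j+B^2<0$. Otherwise $(x_j,z_j)$ lies in the finite set $\{1,\dots,B\}\times\{-B^2,\dots,B\}$. For each of these values, $\Delta_{jk}$ is an affine function of $n$. Thus (2) is effectively Presburger definable. ∎

**Proposition 4.3.** *Over standard models, plan existence with budget-free goals is decidable.*

*Proof.* Now $\theta$ does not mention $e$, and $h=e$ is non-decreasing in $n$. Let $F(n)$ be a $\mathsf{Live}$ test or the negation of a $\mathsf{Dead}$ test, read as a first-order formula over the ordered field of reals. This reading does not change its truth at integer $n$. The formula $F$ defines a downward closed subset of $\mathbb R^Q_{\ge0}$.

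For an integer $B\ge1$, a vector $v\in\{0,\dots,B\}^Q$ and a real $N\ge B$, let $v^N$ be $v$ with every entry $B$ replaced by $N$. Call $B$ *stable* if $F(v)$ implies $F(v^N)$ for all such $v$ and $N$. Stability is decidable by Tarski's theorem [21].

A stable $B$ exists. By Dickson's lemma, $\{n\in\mathbb N^Q\mid\neg F(n)\}$ has finitely many minimal elements. Let $B$ bound their entries. If $F(v^N)$ fails, then $F(v^{\lceil N\rceil})$ fails, so some minimal element lies below $v^{\lceil N\rceil}$. That element also lies below $v$, and $F(v)$ fails.

We can thus find a stable $B$ by search. For $n\in\mathbb N^Q$ let $v=\min(n,B)$, taken componentwise. Then $v\le n\le v^N$ for large $N$, so $F(n)$ is equivalent to $F(v)$. Evaluating $F$ on the finitely many $v$ gives a Presburger definition. ∎

**Proposition 4.4.** *Over standard models, plan existence for three agents is undecidable.*

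*Proof.* Take a system of equations with variables $\mathcal X$. We use distinct letters $r$ and $p_x$ for $x\in\mathcal X$. Let $Q$ consist of the queries $(\{i\},p_x)$ for $i\in\{1,2,3\}$, and write $n_{i,x}$ for their counts. Put
$$\alpha=\bigwedge_{i,x}c_i(p_x)=0\ \wedge\ K_1\bigwedge_ic_i(r)=b_i.$$
A state satisfying $\alpha$ survives every plan. At the states that agent 1 considers possible, $c_i(r)$ records the initial budget. So after a plan, $\mathit{sp}_i:=c_i(r)-b_i$ is the amount that $i$ has spent there.

Let $\mathit{Sel}(x,y,z)$ say that $c_1(p_x)=c_3(p_z)=1$, and that $c_i(p_u)=0$ for all $(i,u)\notin\{(1,x),(2,y),(3,z)\}$. Write $\lambda$ for the remaining term $c_2(p_y)$. At a state that agent 1 considers possible after the plan and that satisfies $\mathit{Sel}(x,y,z)$,
$$\mathit{sp}_1=n_{1,x},\qquad\mathit{sp}_2=\lambda\,n_{2,y},\qquad\mathit{sp}_3=n_{3,z}.\tag{3}$$
We introduce one *check* for each variable and each equation.

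| For | Premise | Conclusion | Condition on counts |
|---|---|---|---|
| $x\in\mathcal X$ | $\mathit{Sel}(x,x,x)\wedge\lambda=1$ | $\mathit{sp}_1=\mathit{sp}_2=\mathit{sp}_3$ | $n_{1,x}=n_{2,x}=n_{3,x}$ |
| $x=1$ | $\mathit{Sel}(x,x,x)\wedge\lambda=1$ | $\mathit{sp}_1=1$ | $n_{1,x}=1$ |
| $x+y=z$ | $\mathit{Sel}(x,y,z)\wedge\lambda=1$ | $\mathit{sp}_1+\mathit{sp}_2=\mathit{sp}_3$ | $n_{1,x}+n_{2,y}=n_{3,z}$ |
| $xy=z$ | $\mathit{Sel}(x,y,z)\wedge\lambda=\mathit{sp}_1$ | $\mathit{sp}_2=\mathit{sp}_3$ | $n_{1,x}n_{2,y}=n_{3,z}$ |

By (3), at any such state where the premise holds, the conclusion is equivalent to the condition on counts. Some plan meets all these conditions iff the system is solvable.

For every plan $\sigma$ there is a model of $\alpha$ in which agent 1 considers each premise possible after $\sigma$. Take universal relations, make all letters false, and give the actual state zero costs and budgets. Add one state for each check. Its costs satisfy the relevant $\mathit{Sel}$, with $\lambda=1$ or $\lambda=n_{1,x}$ as required, and its budgets $b_i=c_i(r)$ are large enough for $\sigma$.

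It follows that $\sigma$ meets all the conditions iff it is a weak solution for the goal $\bigwedge\hat K_1(\text{premise}\wedge\text{conclusion})$, iff it is a strong solution for the goal $\bigwedge K_1(\text{premise}\to\text{conclusion})$. ∎

### 4.2 Finitely many price lists

A *vector addition system with states* (VASS) is a finite directed graph whose edges carry vectors in $\mathbb Z^d$. A run follows edges and adds their vectors to $d$ counters, which must stay non-negative. We write $\mathsf{Reach}_{\mathcal V,p,p'}(x,x')$ if $\mathcal V$ has a run, possibly empty, from control state $p$ with counters $x$ to $p'$ with counters $x'$. Deciding this is in the class Ackermann [13] and is Ackermann-hard [7, 12]. The class is closed under primitive recursive Turing reductions [20].

A *reachability formula* is built from Presburger formulas and $\mathsf{Reach}$ atoms using $\wedge$, $\vee$ and $\exists$. The next lemma is folklore.

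**Lemma 4.5.** *Satisfiability of reachability formulas over $\mathbb N$ is in Ackermann.*

*Proof.* Move the existential quantifiers to the front, pass to disjunctive normal form, and give each $\mathsf{Reach}$ atom its own variables. We obtain disjuncts
$$\Psi(x_1,x_1',\dots,x_k,x_k')\wedge\bigwedge_j\mathsf{Reach}_{\mathcal V_j,p_j,p_j'}(x_j,x_j')$$
with $\Psi$ Presburger. The set defined by $\Psi$ is a finite union of sets $u+\mathbb Nu_1+\dots+\mathbb Nu_l$ with non-negative vectors, computable in elementary time [11].

For each such set, build a VASS with two blocks of counters for every $j$, all initially zero. For $j=1,\dots,k$ in turn, it loads the same arbitrary vector into both blocks and then runs $\mathcal V_j$ from $p_j$ to $p_j'$ on the second block. Finally it subtracts $u$ once, and $u_1,\dots,u_l$ arbitrarily often. The formula is satisfiable iff one of these systems can finish with all counters zero. ∎

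**Proposition 4.6.** *With finitely many price lists, plan existence is in Ackermann, both over standard models and over models with income.*

*Proof.* Let $m$ be a common denominator of the entries of $T$, and put $I=T\times\mathbb{AG}$. Define $H(\sigma),E(\sigma)\in\mathbb Z^I$ by $H_{t,i}=m\,h_i(\sigma,t)$ and $E_{t,i}=m\,e_i(\sigma,t)$. Split each test into the cases $s=t$ for $t\in T$, and eliminate $b$ and $c$. By Lemma 3.3 we obtain linear formulas $\Psi_S$ such that a plan with support $S$ is a solution iff $\Psi_S(H(\sigma),E(\sigma))$ holds.

Let $\mathcal V$ have counters indexed by $I$, and the subsets of $Q$ as control states. For each $S$ and each $q=(G,A)\in Q$ it has an edge labelled $q$ from $S$ to $S\cup\{q\}$. This edge adds $-m\,t(q)$ to counter $(t,i)$ for all $t\in T$ and $i\in G$.

A plan $\sigma$ labels a run from control state $\emptyset$ and counters $x$ iff $x\ge H(\sigma)$. This run ends in the support of $\sigma$ with counters $x-E(\sigma)$. The least value of counter $d$ along it is $x(d)-H_d(\sigma)$. Therefore $x=H(\sigma)$ iff every counter is zero at some moment of the run.

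Cutting at one such moment per counter gives $k=|I|+1$ possibly empty pieces. So there is a solution iff, for some $\emptyset=S_0\subseteq\dots\subseteq S_k\subseteq Q$, the reachability formula
$$\bigwedge_{j<k}\mathsf{Reach}_{\mathcal V,S_j,S_{j+1}}(x_j,x_{j+1})\ \wedge\ \bigwedge_{d\in I}\bigvee_{j\le k}x_j(d)=0\ \wedge\ \Psi_{S_k}(x_0,x_0-x_k)$$
is satisfiable. Apply Lemma 4.5. ∎

### 4.3 Lower bounds with income

Consider one agent $a$ and queries $(\{a\},r_1),\dots,(\{a\},r_k)$ about distinct letters. The *balance* of a state with budget $b$ and price list $s$ is the affine function $f(n)=b-\sum_qs(q)n_q$. With income, every rational affine function with $f(0)\ge0$ is a balance. By Lemma 3.1, a state survives $\sigma$ iff its balance is non-negative on the count vectors of all prefixes of $\sigma$. In that case we say that the balance survives.

A *family* is a non-empty set of balances whose coefficients are defined by a linear formula. We identify a balance with the corresponding singleton family.

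**Lemma 4.7.** *Given finitely many families $F_j$, each marked "keep" or "drop", one can compute a specification and a budget-free goal with the following properties.*

1. *A plan is a weak solution iff each kept family has a surviving member and each dropped family has a member that does not survive.*
2. *A plan is a strong solution iff all members of the kept families survive and no member of a dropped family does.*

*If all families are singletons, this also holds relative to the set $T$ consisting of their price lists and the zero list.*

*Proof.* Let $\gamma_j$ be a Boolean combination of inequalities saying that the balance of the current state is in $F_j$. With fresh letters $p_j$, put
$$\alpha=\bigwedge_lc_a(r_l)=0\ \wedge\ K_a\Big(\bigwedge_l\neg r_l\wedge\bigwedge_j(p_j\to\gamma_j)\Big)\wedge\bigwedge_j\hat K_ap_j,$$
$$\varphi=\bigwedge_{F_j\text{ kept}}\hat K_ap_j\ \wedge\bigwedge_{F_j\text{ dropped}}K_a\neg p_j.$$
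Let $w$ satisfy $\alpha$. Then $w$ survives every plan, and no answer splits its $\sim_a$-class. The $p_j$-states in this class realise a non-empty subset of $F_j$. So $\langle\sigma\rangle\varphi$ holds at $w$ iff some realised member of each kept family survives and no realised member of a dropped family does.

Moreover, for any choice of one $f_j$ from each $F_j$, there is a model of $\alpha$ in which these subsets are $\{f_j\}$. It consists of an actual state with zero costs and one state for each $j$, with the universal relation. Both equivalences follow. For singleton families this model uses only price lists in $T$. ∎

We also use an observation about walks. Suppose that the queries are the edges of a directed graph with a start node and without self-loops. For a node $u$, let $\mathit{tok}_u(n)$ be the number of uses of edges entering $u$, minus the number of uses of edges leaving $u$, plus 1 if $u$ is the start. All functions $\mathit{tok}_u$ survive $\sigma$ iff $\sigma$ is a walk from the start. In that case $\mathit{tok}_u$ is 1 when the walk is at $u$ and 0 otherwise. This follows by induction, since an edge that does not leave the current node makes $\mathit{tok}$ negative at its source.

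**Proposition 4.8.** *With income and finitely many price lists, plan existence is Ackermann-hard for one agent and budget-free goals.*

*Proof.* VASS reachability reduces to the following problem. Given $a_1,\dots,a_k\in\mathbb Z^d$ and $x_0\in\mathbb N^d\setminus\{0\}$, can $0$ be reached from $x_0$ by adding vectors $a_l$ while staying in $\mathbb N^d$? For the reduction, add an edge that subtracts the target vector and leads from the target state to a new final state. Then subdivide all edges, represent control states by counters holding a single token, and add a vector that removes the token from the final state.

Use one query for each $a_l$. Keep the balances $f_j(n)=x_0(j)+\sum_ln_la_l(j)$ for $j\le d$, and drop the balance $f_1+\dots+f_d-1$. The kept balances survive iff the plan stays in $\mathbb N^d$. Given that, the dropped balance becomes negative iff the plan visits $0$. Apply Lemma 4.7. ∎

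With unrestricted prices, a family can compare two moments of a plan multiplicatively.

**Proposition 4.9.** *With income and unrestricted prices, plan existence is undecidable for one agent and budget-free goals.*

*Proof.* Take a system of equations with variables $\mathcal X$. Write its equations as $x=1\cdot1$, $z=1\cdot(x+y)$ and $z+y=(x+1)\cdot y$. Each then has the form $Z=U\cdot Y$, where $U,Y,Z$ are affine forms with integer coefficients and $U$ is positive on $\mathbb N^{\mathcal X}$.

*The shape of plans.* The queries are the edges of a graph with nodes $0,1,2,3$ and $x,x'$ for $x\in\mathcal X$. The start is $0$, and the edges are
$$0\to x\to0,\qquad0\to1\to2,\qquad2\to x'\to2,\qquad2\to3.$$
Let $n_x$, $n'_x$ and $n_*$ count the edges $0\to x$, $2\to x'$ and $2\to3$. Keep every $\mathit{tok}_u$ and every $n_x-n'_x$, and drop $\sum_x(n_x-n_x')-n_*$.

A plan meets these requirements iff it is a walk from 0 to 3 that ends with $n_x=n'_x$ for all $x$. Call such a plan *regular*, and call its final vector $\nu=(n_x)_x$ its *value*. Every $\nu\in\mathbb N^{\mathcal X}$ is the value of a regular plan. A regular plan is at node 1 exactly once, with $((n_x)_x,(n'_x)_x,n_*)=(\nu,0,0)$. It is at node 3 exactly once, with counts $(\nu,\nu,1)$.

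*Multiplication.* For affine forms $P,P'$ in $\mathcal X$, write $P'-P=d+\sum_xd_xx$ and put
$$g_{P,P'}=P\big((n_x)_x\big)+\sum_xd_xn'_x+d\,n_*.$$
On a regular plan this function equals $P(\nu)$ at node 1 and $P'(\nu)$ at node 3. Let $F(U,Y,Z)$ consist of the functions
$$f=\lambda\,g_{U,-1}+g_{-Z,Y}+\mu\,(1-\mathit{tok}_1-\mathit{tok}_3)$$
with $\lambda,\mu\in\mathbb Q$ and $f(0)\ge0$. The coefficients of $f$ are affine in $(\lambda,\mu)$, and $f(0)\ge0$ holds for large $\mu$. So this is a family.

On a regular plan, $f$ equals $\lambda U(\nu)-Z(\nu)$ at node 1 and $Y(\nu)-\lambda$ at node 3. At each of the finitely many other prefixes the last summand is $\mu$, so a large $\mu$ makes $f$ non-negative at all of them. Hence some member survives iff $Z(\nu)/U(\nu)\le\lambda\le Y(\nu)$ for some $\lambda$, that is, iff
$$Z(\nu)\le U(\nu)Y(\nu).$$

For the weak problem, keep $F(U,Y,Z)$ and $F(U,-Y,-Z)$ for each equation. This requires $Z\le UY$ and $Z\ge UY$ at $\nu$. For the strong problem, drop $F(U,Y,Z+1)$ and $F(U,-Y,-Z+1)$ instead. This requires $Z+1>UY$ and $Z-1<UY$ at $\nu$, which for integers again means $Z=UY$.

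For singleton families the weak and strong requirements in Lemma 4.7 coincide. So in both cases the solutions are exactly the regular plans whose value solves the system. ∎

This completes the proof of Theorem 4.1.

### 4.4 Adaptive protocols

A plan is fixed in advance. We now let agents react to declined payments and share what they have learnt. Let $\mathcal M$ be a model with finitely many states, given together with the values of the letters and costs relevant to $Q$ and $\varphi$.

**Definition 4.10 (Protocol).** A *protocol* is a finite binary tree. Each inner node divides the current model between its two children in one of two ways.

- An *attempt* of $q\in Q$ passes the update by $q$ to the first child. It passes the restriction to the states where $q$ is not affordable to the second.
- A *statement* $(i,X)$, where $X\subseteq W$, has agent $i$ say publicly whether she knows that the state is in $X$. The first child receives the restriction to the states whose current $\sim_i$-class lies in $X$, and the second the restriction to the other states.

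Each state follows one branch. The protocol *achieves* $\varphi$ from $D\subseteq W$ if every $w\in D$ satisfies $\varphi$ in the model at the end of its branch.

**Theorem 4.11.** *Given a finite model with income, a non-empty set $D$ of its states, $Q$ and $\varphi$, it is Ackermann-complete to decide whether some protocol achieves $\varphi$ from $D$. The same holds for the existence of a plan $\sigma$ with $\langle\sigma\rangle\varphi$ true throughout $D$. Hardness holds for one agent and budget-free goals.*

*Proof.* Measure money in a unit that makes all initial budgets and all shares of queries in $Q$ integers. Every model that arises is determined by its states $U\subseteq W$, the set $S\subseteq Q$ of queries paid for so far, and its budgets $\beta\in\mathbb N^{U\times\mathbb{AG}}$. Its relations depend only on $U$ and $S$.

The truth of $\varphi$ throughout $D\cap U$ is a linear condition $\mathsf{Goal}_{U,S}(\beta)$. To obtain it, unfold the truth definition over the finitely many states, distinguishing at each query modality the possible sets of surviving states.

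By induction on $|U|$ we construct a reachability formula $\mathsf{Win}_{U,S}(\beta)$ saying that some protocol succeeds from this model. Call a node *splitting* if both of its parts are non-empty. A non-splitting node is either a query affordable throughout $U$, or it changes nothing and can be deleted. Sequences of queries affordable throughout $U$ are the runs of a VASS $\mathcal V_U$, defined as in Proposition 4.6 with counters $U\times\mathbb{AG}$. Such a sequence ends at a leaf or at a splitting node. So we put
$$\mathsf{Win}_{U,S}(\beta)=\bigvee_{S'}\exists\beta'\,\Big(\mathsf{Reach}_{\mathcal V_U,S,S'}(\beta,\beta')\wedge\big(\mathsf{Goal}_{U,S'}(\beta')\vee\mathsf{Say}\vee\mathsf{Try}\big)\Big).$$
In the last two disjuncts, $X$ ranges over the non-empty proper subsets of $U$.

- $\mathsf{Say}$ is the disjunction of $\mathsf{Win}_{X,S'}(\beta'|_X)\wedge\mathsf{Win}_{U\setminus X,S'}(\beta'|_{U\setminus X})$ over those $X$ that are unions of current classes of one agent.
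- $\mathsf{Try}$ is the disjunction, over $q$ and $X$, of the linear condition that $q$ is affordable exactly on $X$, conjoined with $\mathsf{Win}_{X,S'\cup\{q\}}(\beta'')\wedge\mathsf{Win}_{U\setminus X,S'}(\beta'|_{U\setminus X})$. Here $\beta''$ is $\beta'|_X$ after the payment.

The recursion has depth at most $|W|$, so the formula is computable in elementary time. Lemma 4.5 decides $\mathsf{Win}_{W,\emptyset}$ at the initial budgets. For plans, omit $\mathsf{Say}$ and require $D\subseteq X$ in $\mathsf{Try}$.

For hardness, take the finite model built in Lemma 4.7 for the balances of Proposition 4.8, and let $D$ contain only its actual state. No attempt is declined there. The relation stays universal, so statements are uninformative. The branch of the actual state is therefore just a plan. ∎

A protocol consisting only of attempts can be run on any model. Call it a strong solution of a task if it achieves $\varphi$ from every state satisfying $\alpha$ in every model of the class. The next result shows that Proposition 4.6 and Theorem 4.11 cannot be combined.

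**Proposition 4.12.** *If the set of agents is part of the input, it is undecidable whether a task has such a protocol as a strong solution, even over standard models with one price list.*

*Proof.* We reduce from the halting problem for two-counter machines [16]. Draw the machine as a graph without self-loops whose edges add $1$, $0$ or $-1$ to a counter. A zero test is a node that may be entered only when a given counter is zero.

Use an agent $0$ and an agent $j$ for each edge $j$, with queries $(\{0,j\},p)$ of share 1. Let $\alpha$ say that all budgets equal $c_0(r)$. Then $c_0(r)-b_j$ is the number of times that edge $j$ has been paid for. So a Boolean combination $\mathit{Legal}$ of inequalities can say that both counters and all $\mathit{tok}_u$ are non-negative, and that $\mathit{tok}_u=1$ for a test node $u$ implies that its counter is zero. Put
$$\varphi=\mathit{Legal}\wedge(b_0<1\vee\mathit{tok}_{\mathrm{halt}}=1).$$

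If the machine halts, attempt the edges of its computation and stop at the first declined payment. Since $b_0\le b_j$ throughout, a payment is declined only if $b_0<1$. So this protocol is a strong solution.

Conversely, take a strong solution, and let $\sigma$ be its branch of accepted attempts, of length $N$. In a one-state model with integer budgets $k\le N$, exactly the first $k$ attempts are accepted. Hence every prefix of $\sigma$ satisfies $\mathit{Legal}$, and $\sigma$ is a computation. With budgets $N+1$ we end with $b_0=1$, so this computation halts. ∎

## 5 Related Work

The language, the standard models and the update are those of Dolgorukov, Galimullin and Gladyshev [10]. They study axiomatisation, satisfiability and model checking, but not plan existence. Our proofs use only their definitions. Other logics of knowledge under a budget appear in [14, 17].

Planning in dynamic epistemic logic is undecidable in general [5], and its decidable classes are surveyed in [6]. The usual undecidability proofs rely on updates that enlarge the model. Queries never do so, and here the difficulty is arithmetical. The closest work in this line is by Belardinelli and Rendsvig [3], who prove decidability of planning with attention for a class of actions in which every non-trivial question has a positive cost. Their resource is bounded and only consumed, and the initial model is given.

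Production of resources in strategic logics and its connection with VASS are due to Alechina et al. [1, 2]. Model checking their logic RB±ATL is 2EXPTIME-complete [1]. The idea that a single resource under partial observation acts as one counter per possible state appears in energy games [8], whose fixed initial credit problem Pérez proved Ackermann-complete [18]. Demri, Doyen and Fervari [9] prove Ackermann-completeness of model checking for a logic of knowing how with budgets. These works admit opponents or nondeterministic actions, which we do not. In them, running out of resources is a failure, so more resources never hurt. Our goals may require that a possible state runs out of money. This is why we need exact reachability.

Several of our tools have precedents. Translating epistemic updates into dynamic logic follows van Benthem, van Eijck and Kooi [4]. The search for a stable bound in Proposition 4.3 is a variant of the method of Valk and Jantzen [22]. Representing control states by tokens is standard for Petri nets.

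## 6 Discussion and Future Work

We have classified weak and strong plan existence by the sign of costs, the uncertainty about prices, the number of payers and the form of the goal. Common knowledge has no influence on the boundary: all upper bounds allow it, and no lower bound uses it. Uncertainty about budgets alone never makes sequential planning undecidable, whereas uncertainty about prices can.

The results have some limits. The Reduction Lemma chooses profiles independently at different states. It therefore does not cover classes of models in which every agent must know her own budget or costs, although the upper bound of Theorem 4.11 applies to finite models of that kind. In Proposition 4.4 the queries are free at the actual state and costly only at states considered possible. For strong solutions some free queries are needed to obtain unboundedly long plans, since a single state satisfying $\alpha$ bounds the count of every query with a positive share there.

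We have not determined the exact complexity of the three decidable cases over standard models. We also leave open the variant in which the plan may depend on the model, that is, whether every model of $\alpha$ has some successful plan. Finally, Proposition 4.12 uses many payers and a goal about budgets. It would be interesting to know whether adaptive planning from a specification is decidable over standard models for two payers, or for budget-free goals.
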